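# Simulate and Sharpen: The Minimax Rate of Likelihood-Free Testing with Misspecified Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples from each of two simulators $p,q$ on $k$ symbols, and $m\le n$ real observations from a law $r$, likelihood-free testing asks which simulator describes the data. The minimax trade-off between $n$ and $m$ is known when $r$ equals $p$ or $q$. We determine it, up to universal constants, when $r$ is only within total variation distance $\eta$ of one of them. The smallest detectable separation between the simulators is of order
$$\min\Big\{1,\ \bar\eta+\sqrt{\bar\eta\,\rho\big(n\log(e+m\eta^2)\big)}\Big\},\qquad \bar\eta=\eta+m^{-1/2},\quad \rho(N)=\sqrt{k/N}+k/N .$$
Thus misspecification up to $m^{-1/2}$ is free. Beyond that level, the number of simulations needed falls only logarithmically in $m$, instead of polynomially. A single test attains the rate without knowing $\eta$ or the separation. The case $m=n$ also gives the sample complexity of tolerant closeness testing up to constants, closing the logarithmic gap left by Canonne, Jain, Kamath and Li.

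## 1 Introduction

Models that can be sampled but not evaluated are common in particle physics, climate science and generative modelling (cf. [4]), and they are rarely exact. The problem of *robust likelihood-free hypothesis testing* (**robust LFHT**) is the following.

*Let $p,q,r$ be unknown laws on $[k]=\{1,\dots,k\}$ with $\mathrm{TV}(p,q)\ge\varepsilon$. From $n$ i.i.d. samples of each of $p$ and $q$, and $m$ i.i.d. samples of $r$, decide between*
$$\mathcal H_0:\ \mathrm{TV}(r,p)\le\eta\qquad\text{and}\qquad \mathcal H_1:\ \mathrm{TV}(r,q)\le\eta .$$

We look for a solution that meets four requirements.

**(C1) Arbitrary Contamination:** Simulator error is measured in total variation, so an $\eta$ fraction of the mass may be moved anywhere.

**(C2) Scarce Real Data:** The number $m$ may be far smaller than both $n$ and $k$.

**(C3) No Logarithmic Slack:** The bounds should match up to constants. When $\eta$ is comparable to $\varepsilon$, the whole benefit of extra real data turns out to be a logarithm.

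**(C4) Unknown Error Level:** The test should not be told $\eta$ or $\varepsilon$.

### 1.1 Prior Art

If $p$ and $q$ are known, the tests of Huber [13] and Scheffé (cf. [6]) tolerate $\eta=\varepsilon/4$ with $O(\varepsilon^{-2})$ observations. Learning the simulators first gives the same kind of guarantee from $O(k/\varepsilon^2)$ simulations. This meets **(C1)**, but additional real data then saves no simulations.

Testing with sampled hypotheses goes back to Ziv [22] and Gutman [10], and was studied on large alphabets in [12, 17]. Gerber and Polyanskiy [9] found the trade-off for $\eta=0$. For $m\le n$ it reads, up to logarithmic factors,
$$m\gtrsim \varepsilon^{-2},\qquad n\gtrsim \frac{k}{\varepsilon^2\sqrt m}+\frac{k}{\varepsilon^4m}.\tag{1}$$
Later work treats tests based on classifier accuracy [8] and Gaussian sequence models [14]. These results address **(C2)**. The robustness theorem in [9], however, concerns $L^2$ perturbations. It does not cover a total variation ball, so it leaves **(C1)** open.

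Tolerant distribution testing addresses **(C1)** but not **(C2)**. The estimators of total variation in [15, 20] use order $k/(\varepsilon^2\log k)$ samples from *each* unknown law. Canonne, Jain, Kamath and Li [2] studied the whole range of $\eta$. They showed that the additional cost of tolerance lies between $\frac{k}{\log k}(\eta/\varepsilon^2+\eta^2/\varepsilon^4)$ and $k(\eta/\varepsilon^2+\eta^2/\varepsilon^4)$, a gap which also fails **(C3)**. Kania et al. [16] study tolerant goodness-of-fit testing in Gaussian and smooth density models.

The works closest to ours are [9] and [2]. To our knowledge, neither they nor later work answer the following question: ***How many simulations can real data replace when neither simulator is correct?***

### 1.2 Main Contributions

We answer this question up to universal constants for all $m\le n$, $k$ and $\eta$. The optimal test has two steps.

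Step 1 **Simulate:** Convert the simulated counts exactly into absolute values of Gaussian variables.

Step 2 **Sharpen:** Deconvolve them into a noisy score. Its mean is a bounded classifier that resolves $p$ from $q$ as if there were $\log(e+m\eta^2)$ times more simulations.

Contamination acts only on the bounded mean of the score, and the real observations average out its noise. The results are organized as follows.

**An Adaptive Test:** Section 2 gives Algorithm 1, and Sections 3.1 and 3.2 analyze it **(C1, C2, C4)**.

**A Matching Lower Bound:** Section 3.3 shows that no test does better, even when $\eta$ and $\varepsilon$ are known **(C3)**.

**Abundant Real Data:** Section 3.4 treats $m>n$ when $n\eta^2$ is at least a fixed power of $k$. This gives the trade-off for every $m$ when $\eta$ is a small constant multiple of $\varepsilon$.

**Tolerant Closeness Testing:** Section 3.5 closes the gap in [2] for two unknown laws. Neither of the two earlier bounds is tight everywhere.

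Several of our tools are established ones. Unbiased estimation of smooth approximations, and moment-matching lower bounds, come from functional estimation [1, 19, 21]. Logarithmic gains in effective sample size are familiar there [11, 15, 20]. Symbol splitting is from [7], and our choice of scale follows Lepski [18]. The new ingredients are the score of Lemma 2 and the priors of Lemma 6. Together they tie the logarithm to the size of the *real* sample.

## 2 Our Approach: Simulate and Sharpen

Throughout, $k\ge2$, $\eta\in[0,1]$, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. Put
$$\bar\eta=\eta+\frac1{\sqrt m},\qquad \Lambda=\log(e+m\eta^2),\qquad \rho(N)=\sqrt{\frac kN}+\frac kN,\qquad R=\bar\eta+\sqrt{\bar\eta\,\rho(n\Lambda)} .$$
Let $\varepsilon^*=\varepsilon^*(n,m,k,\eta)$ be the infimum of those $\varepsilon\in(0,1]$ for which robust LFHT has a test with both worst-case errors at most $1/3$. Set $\varepsilon^*=1$ if there is no such $\varepsilon$.

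A *batch of size $N$* from $p$ consists of $\mathrm{Poi}(N)$ i.i.d. draws. Its counts are independent $\mathrm{Poi}(Np_i)$ variables, and its *frequencies* are the counts divided by $N$. Informally, the algorithm does the following.

a) **Screen:** Answer at once if the empirical distances from the data to the two simulators are clearly different.

b) **Split:** Divide each symbol on which $\Delta=r-(p+q)/2$ looks large, so that no single noisy score carries much weight.

c) **Sharpen:** At each level $j=1,2,\dots$, build a score from the odd function
$$g_j(u)=\frac15\Big[3\,\mathrm{sgn}(u)+\int_1^{\sqrt j}e^{\omega^2/2}\,\frac{\sin\omega u}{\omega}\,d\omega\Big].$$

d) **Compare:** Evaluate the scores on fresh real and simulated data, and use the highest level that shows a significant difference.

> **Algorithm 1: Robust LFHT by sharpened scores**
>
> **Require:** Sample access to $p,q,r$, the alphabet size $k$, and real parameters $0<m\le n$.
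>
> **Ensure:** One of the two simulators.
>
> 1. Draw pilot batches of size $m$ from $p,q,r$, with frequencies $\tilde p,\tilde q,\tilde r$. Set $b=20\sqrt{k/m}$.
> 2. If $\|\tilde r-\tilde p\|_1$ and $\|\tilde r-\tilde q\|_1$ differ by more than $4b$, return the simulator with the smaller distance.
> 3. Let $\tilde\Delta=\tilde r-(\tilde p+\tilde q)/2$. Split symbol $i$ into $w_i=1+\lfloor\sqrt{km}\,|\tilde\Delta_i|\rfloor$ copies, and send each later draw of $i$ to a uniformly random copy. Below, $i$ ranges over the copies.
> 4. Draw batches of size $n$ from $p$ and $q$, with counts $X_i,Y_i$. Independently draw $U_i,V_i\ge0$ with $U_i^2\sim\chi^2_{2X_i+1}$ and $V_i^2\sim\chi^2_{2Y_i+1}$.
> 5. Draw fresh batches of size $m$ from $p,q,r$, and form $\hat\Delta=\hat r-(\hat p+\hat q)/2$ from their frequencies.
> 6. For $1\le j\le\lceil\log(e+m)\rceil$, set
> $$\hat f_j(i)=g_j\Big(\frac{U_i-V_i}{\sqrt2}\Big)\,g_j\Big(\frac{U_i+V_i}{\sqrt2}\Big),\qquad T_j=\sum_i\hat f_j(i)\hat\Delta_i,\qquad \theta_j=\frac{400e^{2j}}{\sqrt m}.$$
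> 7. Take the largest $j$ with $|T_j|>\theta_j$. Return $p$ if this $j$ exists and $T_j>0$. Otherwise return $q$.

**Note:** With fixed budgets $n$ and $m$, run the algorithm with parameters $n/300$ and $m/300$. By Markov's inequality, the data run out with probability at most $0.03$. This rescaling changes $R$ by a constant factor, so we analyze the Poisson version.

## 3 Theoretical Results with Misspecified Simulators

Our main result is the following.

**Theorem 1.** *For all $k\ge2$, $1\le m\le n$ and $\eta\in[0,1]$,*
$$\varepsilon^*(n,m,k,\eta)\asymp\min\{1,R\}.$$

**Remark:** Let $\varepsilon\le c$ and $\eta\le c\varepsilon$, where $c$ is a small universal constant. For $m\le n$, Theorem 1 says that testing is possible if and only if, up to constants,
$$m\gtrsim\varepsilon^{-2},\qquad n\gtrsim \frac{k}{\varepsilon^2\sqrt m}+\frac{k}{\varepsilon^4m}+\frac{k}{\log(e+m\eta^2)}\Big(\frac{\eta}{\varepsilon^2}+\frac{\eta^2}{\varepsilon^4}\Big).\tag{2}$$
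Comparison with (1) identifies the last term as the cost of misspecification. The conversion to (2), and all proofs not given in this section, are in the appendices.

### 3.1 Sharpened Scores and Total Variation Distance

Let $\xi\sim N(0,1)$ and $S_j(u)=\mathbb E\,g_j(u+\xi)$. The odd function $S_j$ approximates the sign function at resolution $1/\sqrt j$.

**Lemma 1.** *We have $|g_j|\le e^{j/2}$. For $u\ge0$, we have $\frac16\min\{1,\sqrt j\,u\}\le S_j(u)\le1$.*

The next lemma transfers this to Poisson counts. It is exact for all means, so rare and frequent symbols need no separate treatment.

**Lemma 2.** *Let $X\sim\mathrm{Poi}(x)$ and $Y\sim\mathrm{Poi}(y)$ be independent, and form $\hat f_j$ as in Steps 4 and 6. Then $|\hat f_j|\le e^j$ and*
$$\mathbb E\hat f_j=S_j(\sqrt x-\sqrt y)\,S_j(\sqrt x+\sqrt y).$$

**Lemma 3.** *Let $p,q$ be laws on $k'$ symbols, and let $t=\mathrm{TV}(p,q)$. Let $f_j(i)$ be the mean in Lemma 2 at $(x,y)=(np_i,nq_i)$. Then $|f_j|\le1$ and*
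$$\sum_if_j(i)(p_i-q_i)\ \ge\ \frac{t^2/9}{2t+4\sqrt{k'/(nj)}+k'/(nj)} .$$

### 3.2 Analysis of Algorithm 1

Write $t=\mathrm{TV}(p,q)$. Let $E$ be the event that each of $\tilde p,\tilde q,\tilde r$ has $\ell_2$ error at most $20/\sqrt m$. On $E$, each has $\ell_1$ error at most $b$. Each squared $\ell_2$ error has mean $1/m$, so $\mathbb P(E)\ge0.99$.

**Lemma 4.** *Suppose $\|\Delta\|_1\le12b$. Condition on a pilot sample in $E$ and run Steps 3–6. There is a universal $c_1>0$ for which the following hold.*

*(i) If $\mathrm{TV}(r,p)\le\eta$, then $\mathbb ET_j\ge c_1t^2/(t+\rho(nj))-2\eta$. If $r=p$, then also $\mathbb ET_j\le t$.*

*(ii) With probability at least $0.99$, $|T_j-\mathbb ET_j|\le\theta_j$ for all $j$.*

**Theorem 2.** *There is a universal $C_1$ such that, for every $\eta$, Algorithm 1 is correct with probability at least $0.98$ under either hypothesis whenever $t\ge C_1R$.*

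Because the algorithm does not use $\eta$, it also selects between two generative models without any promise.

**Corollary 1.** *Let $p,q,r$ be arbitrary, and evaluate $R$ at $\eta=\min\{\mathrm{TV}(r,p),\mathrm{TV}(r,q)\}$. With probability at least $0.98$, the simulator returned is within total variation distance $(C_1+1)R$ of $r$.*

**Note:** On a general sample space, Algorithm 1 can be run on the cells of any $k$-cell partition. Binning cannot increase the misspecification, so Theorem 2 holds with $t$ equal to the distance between the binned simulators.

### 3.3 A Matching Lower Bound

We construct two priors on the Poisson intensities of one symbol. Fix $\lambda>0$ and an integer $L\ge1$, and set
$$\kappa=10^{-3},\quad \ell=\kappa L,\quad s=\lambda+\ell,\quad W=\sqrt{s\ell},\quad v=\frac{\kappa}{16}\Big(\sqrt{\frac\lambda L}+\frac1L\Big),\quad I=[-\min\{\lambda,W\},W].$$
Since $W\ge\ell$ and $W\ge\sqrt{\lambda\ell}$, we have $v\le W/8$. For $0<h\le\min\{v,\lambda\}$, let
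$$\beta=\tfrac12(\delta_h+\delta_{-h}),\qquad \alpha=\frac{h^2}{\lambda v}.$$
For a signed measure $\sigma=\sigma^+-\sigma^-$, let $\|\sigma\|$ be the total mass of $|\sigma|=\sigma^++\sigma^-$.

**Lemma 5.** *There is a signed measure $\sigma$ on $I$, with $\|\sigma\|\le1$ and $\int|u|\,d|\sigma|\le h^2/(2v)$, such that $\gamma=\beta-\delta_0-\sigma$ integrates every polynomial of degree at most $L$ to zero. If $L=1$, one may take $\sigma=0$.*

Consider two lines in the space of intensities $(x,y,z)$:
$$A_0(u)=(\lambda+u,\ \lambda,\ \lambda+u),\qquad A_1(u)=(\lambda+u,\ \lambda,\ \lambda).$$
The real data follow the first simulator on $A_0$, and the second on $A_1$. Write $\#$ for push-forward. For $a\in\{0,1\}$, define
$$\nu_a=\tfrac14A_a\#(\beta+\sigma^-)+\tfrac14A_{1-a}\#\sigma^++\frac{\lambda}{4s}\,\delta_{(s,s,s)}+\pi\,\delta_{(\lambda,\lambda,\lambda)},$$
where $\pi\ge1/4$ makes the total mass one. Only the second term is misspecified under $\mathcal H_a$. For $\tau\in(0,1]$, let $P_a$ be the mixture of $\mathrm{Poi}(x)\otimes\mathrm{Poi}(y)\otimes\mathrm{Poi}(\tau z)$ over $\nu_a$.

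**Lemma 6.** $\chi^2(P_0\,\|\,P_1)\le\tau\lambda\alpha^2e^{-L}$.

**Remark:** Moment matching supplies the factor $e^{-L}$. The two priors also have exactly the same $(x,y)$-marginal, and this supplies the factor $\tau$, which will equal $m/n$. It is therefore enough to match $\log(e+m\eta^2)$ moments, however large $n$ and $k$ are.

**Theorem 3.** *If $m\le n$, then $\varepsilon^*\gtrsim\min\{1,R\}$.*

*Proof of Theorem 1.* The upper bound is Theorem 2 together with the Note in Section 2. The lower bound is Theorem 3. ∎

### 3.4 Abundant Real Data

The logarithmic gain stops at $\log k$. The first claim below is the likelihood-free form of the lower bound in [2], and we derive it from Lemma 5.

**Theorem 4.** *For every $m$, and even if $r$ is known,*
$$\varepsilon^*\gtrsim\min\big\{1,\ \eta+\sqrt{\eta\,\rho(n\log k)}\big\}.$$
*If $m\ge n$ and $n\eta^2\ge k^\zeta$ for some $\zeta\in(0,1]$, the reverse inequality holds with a constant depending only on $\zeta$.*

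**Corollary 2.** *Fix a sufficiently small $c_0>0$. Let $\varepsilon\le c_0$, $\eta=c_0\varepsilon$ and $m\ge\eta^{-2}$. Up to constants depending on $c_0$, the least number of simulations for which robust LFHT is possible is*
$$\frac{k}{\varepsilon^2\log(e+\min\{m\varepsilon^2,k\})}.$$

Saving a large factor $F$ over the learning cost $k/\varepsilon^2$ thus requires $e^{\Omega(F)}/\varepsilon^2$ real observations. With exact simulators, a polynomial in $F$ suffices in place of the exponential.

### 3.5 Tolerant Closeness Testing

In this problem one has $n$ samples from each of $p$ and $q$, and must distinguish $\mathrm{TV}(p,q)\le\eta$ from $\mathrm{TV}(p,q)\ge\varepsilon$. Define its critical separation in the same way as $\varepsilon^*$.

**Theorem 5.** *The critical separation of tolerant closeness testing is of order $\min\{1,R\}$, with $R$ evaluated at $m=n$. For $\varepsilon\le c$ and $\eta\le c\varepsilon$, the sample complexity is of order*
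$$\frac{\sqrt k}{\varepsilon^2}+\frac{k^{2/3}}{\varepsilon^{4/3}}+\frac{k\eta}{\varepsilon^2\log(e+k\eta^3/\varepsilon^2)}+\frac{k\eta^2}{\varepsilon^4\log(e+k\eta^4/\varepsilon^4)} .$$

**Remark:** The first two terms are the non-tolerant complexity [3]. Take $\varepsilon\le k^{-1/4}$ and $\eta=\varepsilon k^{-1/4}\log k$. The complexity is then $\sqrt k/\varepsilon^2$ times $\log^2k/\log\log k$. The lower and upper bounds of [2] give the factors $\log k$ and $\log^2k$, respectively.

## 4 Conclusion and Future Work

We determined the minimax rate of likelihood-free testing under total variation misspecification, for all discrete laws and all $m\le n$. Real data replaces simulation at a polynomial rate until its sampling error reaches the simulator error, and at a logarithmic rate afterwards.

For $m>n$, our bounds match when $n\eta^2$ is at least a fixed power of $k$. We have not determined the exact rate in the rest of that range, which is related to tolerant identity testing at very small tolerance. Sharp rates for smoothness classes, and for more than two simulators, are natural next questions.

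## Appendix A: Relation between Sharpened Scores and Total Variation Distance

### A.1 Proof of Lemma 1

For $\omega\ge1$ we have $1/\omega\le\omega$. The integral in $g_j$ is therefore at most $\int_1^{\sqrt j}\omega e^{\omega^2/2}d\omega\le e^{j/2}$ in absolute value. Hence $|g_j|\le(3+e^{j/2})/5\le e^{j/2}$.

Let $\mathrm{Si}(u)=\int_0^u\frac{\sin\omega}{\omega}d\omega$, and let $\Phi$ be the standard normal distribution function. Since $\mathbb E\sin(\omega(u+\xi))=e^{-\omega^2/2}\sin\omega u$,
$$5S_j(u)=\big[3(2\Phi(u)-1)-\mathrm{Si}(u)\big]+\mathrm{Si}(\sqrt j\,u).$$

The function $\mathrm{Si}$ is increasing and concave on $[0,\pi]$, with $\mathrm{Si}(1)>0.9$. Its maximum is $\mathrm{Si}(\pi)<2$, and its minimum on $[\pi,\infty)$ is $\mathrm{Si}(2\pi)>1$. So for $u\ge0$,
$$0.9\min\{1,u\}\le\mathrm{Si}(u)\le2\min\{1,u\}.$$
Concavity also gives $2\Phi(u)-1\ge0.68\min\{1,u\}$. The bracket above thus lies in $[0,3]$, and both bounds on $S_j$ follow. ∎

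### A.2 Proof of Lemma 2

The bound on $|\hat f_j|$ follows from Lemma 1. For the mean, we use the classical Poisson mixture representation of the noncentral chi-square law. For $\omega\ge0$,
$$\mathbb Ee^{-\omega U^2}=\mathbb E(1+2\omega)^{-X-1/2}=(1+2\omega)^{-1/2}e^{-2\omega x/(1+2\omega)}=\mathbb Ee^{-\omega(\sqrt{2x}+\xi)^2}.$$
So $(U,V)$ has the law of $(|U'|,|V'|)$, where $U'\sim N(\sqrt{2x},1)$ and $V'\sim N(\sqrt{2y},1)$ are independent.

Consider the product $g_j\big(\frac{U'-V'}{\sqrt2}\big)g_j\big(\frac{U'+V'}{\sqrt2}\big)$. Changing the sign of $V'$ exchanges the two factors. Changing the sign of $U'$ exchanges them and negates both, because $g_j$ is odd. The absolute values can therefore be dropped.

Finally, $(U'-V')/\sqrt2$ and $(U'+V')/\sqrt2$ are independent unit-variance normal variables with means $\sqrt x-\sqrt y$ and $\sqrt x+\sqrt y$. ∎

### A.3 Proof of Lemma 3

By Lemmas 1 and 2, $|f_j(i)|\le1$ and $f_j(i)$ has the sign of $p_i-q_i$. Put $N=nj$, $A=\sqrt N|\sqrt{p_i}-\sqrt{q_i}|$ and $B=\sqrt N(\sqrt{p_i}+\sqrt{q_i})$. Then $A\le B$ and $AB=N|p_i-q_i|$. Consequently,
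$$36|f_j(i)|\ge\min\{1,A\}\min\{1,B\}\ge\frac{AB}{(1+A)(1+B)}\ge\frac{|p_i-q_i|}{|p_i-q_i|+2(\sqrt{p_i}+\sqrt{q_i})/\sqrt N+1/N}.$$
The last denominators sum to at most $2t+4\sqrt{k'/N}+k'/N$. Multiply by $|p_i-q_i|$, sum over $i$, and apply the Cauchy–Schwarz inequality with $\sum_i|p_i-q_i|=2t$. ∎

## Appendix B: Analysis of Algorithm 1

### B.1 Proof of Lemma 4

Splitting preserves all total variation distances. On $E$,
$$\|\tilde\Delta-\Delta\|_2\le\frac{40}{\sqrt m},\qquad \|\tilde\Delta\|_1\le14b=280\sqrt{k/m}.$$
The new alphabet thus has size $k'\le k+\sqrt{km}\,\|\tilde\Delta\|_1\le281k$. Primes will denote vectors after splitting.

For (i), Steps 4 and 5 use independent data, so
$$\mathbb ET_j=\frac12\sum_if_j(i)(p'_i-q'_i)+\sum_if_j(i)(r'_i-p'_i).$$
Since $|f_j|\le1$, the second sum is at most $2\,\mathrm{TV}(r,p)$ in absolute value, and the first term is at most $t$. Lemma 3 gives the required lower bound on the first term.

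For (ii), use $w_i\ge\max\{1,\sqrt{km}|\tilde\Delta_i|\}$ to obtain
$$\|\Delta'\|_2^2=\sum_{i=1}^k\frac{\Delta_i^2}{w_i}\le\frac{2\|\tilde\Delta\|_1}{\sqrt{km}}+2\|\tilde\Delta-\Delta\|_2^2\le\frac{3760}m.$$
The summands of $T_j$ are independent, and $|\hat f_j|\le e^j$. Hence
$$\mathrm{Var}\,T_j\le e^{2j}\,\mathbb E\|\hat\Delta\|_2^2=e^{2j}\Big(\|\Delta'\|_2^2+\frac3{2m}\Big)\le\frac{62^2e^{2j}}m.$$
By Chebyshev's inequality, the probability that some deviation exceeds its threshold is at most $(62/400)^2\sum_{j\ge1}e^{-2j}<0.01$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

We treat $\mathcal H_0$; the argument under $\mathcal H_1$ is symmetric. Take $C_1\ge4$, so that $t\ge4\eta$, and work on $E$.

We have $\|r-q\|_1-\|r-p\|_1\ge2t-4\eta\ge t$. The pilot estimate of this difference has error at most $4b$. So Step 2 is correct if it stops. If it does not stop, then $t\le8b$ and $\|\Delta\|_1\le t+2\eta\le12b$, and Lemma 4 applies.

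Let $j^*=\lceil\Lambda/4\rceil$, which is one of the levels examined. Then
$$\theta_{j^*}\le400e^2\sqrt{e/m+\eta^2}\lesssim\bar\eta.$$
For $j\ge j^*$ we have $\rho(nj)\le4\rho(n\Lambda)$. Since $t\ge C_1R$,
$$\frac{t^2}{t+\rho(nj)}\ge\frac12\min\Big\{t,\frac{t^2}{4\rho(n\Lambda)}\Big\}\ge\frac{C_1\bar\eta}2.$$
For large enough $C_1$, Lemma 4(i) therefore gives
$$\mathbb ET_j>\eta+2\theta_{j^*}\qquad\text{for all }j\ge j^*.\tag{3}$$

On the event in Lemma 4(ii), we get $T_{j^*}>\theta_{j^*}$, so the selected level is at least $j^*$. We also get $T_j>-\theta_j$ for every $j\ge j^*$, so the selected statistic is positive. The total failure probability is at most $0.02$. This proves the theorem.

For the corollary, if $t\ge C_1R$ the nearer simulator is returned with probability at least $0.98$. Otherwise both simulators are within $\eta+t\le(C_1+1)R$ of $r$. ∎

## Appendix C: Lower Bound

### C.1 Proof of Lemma 5

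We use the inequalities of Markov and Bernstein [5, Chapter 4]. If $Q$ is a polynomial of degree at most $L$ and $|Q|\le1$ on $[u_-,u_+]$, then on that interval
$$|Q'(u)|\le\min\Big\{\frac{2L^2}{u_+-u_-},\ \frac{L}{\sqrt{(u-u_-)(u_+-u)}}\Big\}.$$
Write $\|Q\|_I$ for the supremum norm on $I$. We claim that
$$|Q'(u)|\le\frac{\|Q\|_I}{4v}\qquad\text{for }u\in I\cap[-v,v].\tag{4}$$

- If $\lambda L\le1$, then $v\le\kappa/(8L)$. Markov's factor is at most $2L^2/\ell=2L/\kappa\le1/(4v)$.
- If $\lambda L>1$, then $v\le\frac\kappa8\sqrt{\lambda/L}$ and $v\le\frac12\min\{\lambda,W\}$. Also $W\min\{\lambda,W\}\ge\lambda\ell$. Bernstein's factor is thus at most $2L/\sqrt{\lambda\ell}\le1/(4v)$.

Let $I^\circ=I\setminus(-v,v)$, which contains the point $v$. By (4), $|Q(u)|\le|Q(v)|+\frac12\|Q\|_I$ on $I\cap[-v,v]$. Hence $\|Q\|_I\le2\|Q\|_{I^\circ}$. Since $[-h,h]\subset I\cap[-v,v]$, a second use of (4) gives
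$$\Big|\frac h2\big(Q(h)-Q(-h)\big)\Big|\le\frac{h^2}{2v}\|Q\|_{I^\circ}.$$
By the Hahn–Banach and Riesz theorems, the linear functional on the left is represented by a signed measure $\tilde\sigma$ on $I^\circ$ with $\|\tilde\sigma\|\le h^2/(2v)$.

Set $\sigma_1(du)=\tilde\sigma(du)/u$ and $\sigma=\sigma_1-\sigma_1(I^\circ)\delta_0$. Then
$$\int|u|\,d|\sigma|\le\frac{h^2}{2v},\qquad \|\sigma\|\le2\|\sigma_1\|\le\frac{h^2}{v^2}\le1.$$
Any polynomial $P$ of degree at most $L$ can be written as $P(0)+uQ(u)$. For it,
$$\int P\,d\sigma=\int Q\,d\tilde\sigma=\frac{P(h)+P(-h)}2-P(0),$$
as required. For $L=1$, the measure $\beta-\delta_0$ already integrates affine functions to zero. ∎

### C.2 Proof of Lemma 6

Let $\Pi=\mathrm{Poi}(s)\otimes\mathrm{Poi}(s)\otimes\mathrm{Poi}(\tau s)$, so that $P_1\ge\frac\lambda{4s}\Pi$. Poisson mass functions satisfy
$$\sum_{i\ge0}\frac{\mathrm{Poi}_x(i)\,\mathrm{Poi}_{x'}(i)}{\mathrm{Poi}_s(i)}=e^{(x-s)(x'-s)/s}.$$
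Apply this identity in each coordinate and expand the exponentials. This gives
$$\chi^2(P_0\|P_1)\le\frac{4s}\lambda\sum\frac{(P_0-P_1)^2}{\Pi}=\frac{4s}{\lambda}\sum_{d_1,d_2,d_3\ge0}\frac{\tau^{d_3}M_{d_1d_2d_3}^2}{d_1!\,d_2!\,d_3!\,s^{d}},$$
where $d=d_1+d_2+d_3$ and
$$M_{d_1d_2d_3}=\int(x-s)^{d_1}(y-s)^{d_2}(z-s)^{d_3}\,d(\nu_0-\nu_1).$$

Since $A_0(0)=A_1(0)$, we have $\nu_0-\nu_1=\frac14(A_0\#\gamma-A_1\#\gamma)$. The moment vanishes if $d\le L$, by Lemma 5. It also vanishes if $d_3=0$, because the two lines agree in their first two coordinates.

Now consider the remaining moments. Along either line, the integrand is a product of $d\ge2$ affine functions of $u$. Each has slope $0$ or $1$, and absolute value at most $W+\ell\le2W$ on $I$. The second derivative of the integrand is therefore at most $d^2(2W)^{d-2}$ in absolute value. The measure $\gamma$ integrates affine functions to zero, and
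$$\int u^2\,d|\gamma|\le h^2+\frac{Wh^2}{2v}\le\frac{2Wh^2}{v}.$$
Taylor's theorem at $0$ now gives $|M_{d_1d_2d_3}|\le d^2(2W)^{d-1}h^2/(4v)$. Therefore
$$\begin{aligned}
\chi^2(P_0\|P_1)&\overset{(a)}\le\frac{4s\tau}{\lambda}\cdot\frac{h^4}{16v^2}\sum_{d>L}\frac{d^4(4W^2)^{d-1}3^d}{d!\,s^d}\\
&\overset{(b)}=\frac34\,\tau\lambda\alpha^2\sum_{i\ge L}\frac{(i+1)^3(12\ell)^i}{i!}\\
&\overset{(c)}\le\frac34\,\tau\lambda\alpha^2\sum_{i\ge L}(96e\kappa)^i\ \overset{(d)}\le\ \tau\lambda\alpha^2e^{-L}.
\end{aligned}$$

- (a) uses $\tau^{d_3}\le\tau$ for $d_3\ge1$, and the multinomial theorem.
- (b) uses $W^2=s\ell$, the definition of $\alpha$, and $i=d-1$.
- (c) uses $(i+1)^3\le8^i$, $i!\ge(i/e)^i$ and $\ell\le\kappa i$.
- (d) uses $96e\kappa<0.27$ and $L\ge1$. ∎

### C.3 Proof of Theorem 3

**Two-point bounds.** If $\mathrm{TV}(p,q)=\eta$ and $r=p$, both hypotheses hold. Hence $\varepsilon^*\ge\eta$. Next, $m$ observations cannot distinguish Bernoulli laws with means $\frac12\pm c'/\sqrt m$ for a small constant $c'$, even if both laws are known. Together these give
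$$\varepsilon^*\gtrsim\min\{1,\bar\eta\}.\tag{5}$$
If $k$ is below a universal constant $k_0$, then $\rho(n\Lambda)\lesssim n^{-1/2}\le\bar\eta$, and (5) proves the theorem. From now on let $k\ge k_0$, with $k_0$ large.

**The priors.** Put $N=100n$, $\lambda=N/k$ and $\tau=m/n$. Given $L$ and $\alpha_0>0$, take $h=\min\{\lambda,v,\sqrt{\alpha_0\lambda v}\}$. Then $\alpha\le\alpha_0$. Since $v/\lambda=\kappa\rho(NL)/16$,
$$\frac h\lambda\asymp\min\big\{1,\ \rho(nL),\ \sqrt{\alpha_0\rho(nL)}\big\}.\tag{6}$$
We use two choices:

1. $L=1$, $\sigma=0$ and $\alpha_0=1/(100\sqrt m)$.
2. $L=\lceil\Lambda\rceil$ and $\alpha_0=\eta/100$, if $\eta>0$.

Under hypothesis $a$, draw $(x_i,y_i,z_i)_{i\le k}$ i.i.d. from $\nu_a$. Let $p,q,r$ be the vectors $x,y,z$ normalized to sum to one. We observe independent Poisson counts with means $x_i$, $y_i$ and $\tau z_i$.

For both choices, Lemma 6 gives
$$k\,\chi^2(P_0\|P_1)\le100\,m\alpha_0^2e^{-L}\le0.01.$$
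The two laws of the observations are thus within $\frac12\sqrt{e^{0.01}-1}<0.06$ in total variation.

**Validity of the instances.** We have $\mathbb Ex_i\le2\lambda$. Under $\nu_0$ we have $\mathbb E|z_i-x_i|\le\alpha\lambda/8$, and under $\nu_1$ the same bound holds for $\mathbb E|z_i-y_i|$. Each of the points $A_a(\pm h)$ has $\nu_a$-mass at least $1/8$. By the law of large numbers and Markov's inequality, the following hold together with probability at least $0.97$:

- At least $k/10$ symbols take the value $A_a(h)$, and at least $k/10$ take the value $A_a(-h)$.
- $\|x\|_1\le200N$.
- $\|z-x\|_1\le13\alpha N$ if $a=0$, and $\|z-y\|_1\le13\alpha N$ if $a=1$.

On this event, pair symbols of the two types in the first item. Each pair contributes $2\lambda$ to each of $\|x\|_1,\|y\|_1,\|z\|_1$, so all three norms are at least $N/5$. The contribution of each pair to $\|p-q\|_1$ is
$$\Big|\frac{\lambda+h}{\|x\|_1}-\frac\lambda{\|y\|_1}\Big|+\Big|\frac{\lambda-h}{\|x\|_1}-\frac\lambda{\|y\|_1}\Big|\ge\frac{2h}{\|x\|_1}.$$
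Hence $\mathrm{TV}(p,q)\ge h/(2000\lambda)$.

For choice 1, $r$ equals the appropriate simulator exactly. For choice 2 and $a=0$,
$$\mathrm{TV}(r,p)\le\frac{\|z-x\|_1}{\|x\|_1}\le65\alpha\le\eta,$$
and the case $a=1$ is the same. So $(p,q,r)$ satisfies $\mathcal H_a$ on this event.

**Conclusion.** On the same event, the three total counts are Poisson with means at least $20n$, $20n$ and $20m$. By a Chernoff bound, they are at least $n$, $n$ and $m$ with probability at least $0.99$. Ordering each sample at random and truncating it then gives i.i.d. samples from $p$, $q$ and $r$.

A valid test at separation $h/(2000\lambda)$ would therefore err with probability at most $1/3+0.04$ under each prior. The two observation laws would then be at least $1/4$ apart in total variation, a contradiction. Hence $\varepsilon^*\ge h/(2000\lambda)$.

Write $\rho_*=\rho(n\Lambda)$. For both choices $\rho(nL)\gtrsim\rho_*$. Combining them through (6) gives
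$$\varepsilon^*\gtrsim\min\{1,\ \rho_*,\ \sqrt{\bar\eta\rho_*}\}.$$
If $\rho_*\ge\bar\eta$, the right side is of order $\min\{1,R\}$. Otherwise $R\le2\bar\eta$, and (5) applies. ∎

## Appendix D: Abundant Real Data

### D.1 Proof of Theorem 4

For the upper bound, keep $n$ of the real observations and apply Theorem 1. Then $\bar\eta\le2\eta$ and $\Lambda\ge\zeta\log k$.

For the lower bound, $\varepsilon^*\ge\eta$ as before. Also $\varepsilon^*\gtrsim n^{-1/2}$. To see this, let $r$ and one simulator be fair coins, and give the other simulator a bias of $c'/\sqrt n$. These two bounds suffice when $k<k_0$. So let $k\ge k_0$ and $\eta>0$.

Use $N,\lambda,h$ from Appendix C.3, with $L=\lceil2\log(20k)\rceil$ and $\alpha_0=\eta/100$. Define the probability measures
$$\mu_0=\tfrac14\sigma^++\big(1-\tfrac14\|\sigma^+\|\big)\delta_0,\qquad \mu_1=\mu_0+\tfrac14\gamma=\tfrac14(\beta+\sigma^-)+\tfrac14\big(3-\|\sigma^+\|\big)\delta_0 .$$
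Let $r$ be uniform. Under hypothesis $a$, draw all $x_i-\lambda\sim\mu_a$ and $y_i-\lambda\sim\mu_{1-a}$ independently.

Apply the Cauchy–Schwarz inequality and the expansion of Appendix C.2 in one coordinate. Since $\|\gamma\|\le3$, the squared $\ell_1$ distance between the two Poisson mixtures is at most
$$\sum_{d>L}\frac{(2W)^{2d}}{d!\,s^d}=\sum_{d>L}\frac{(4\ell)^d}{d!}\le e^{-L}.$$
Summing over the $2k$ counts, the two observation laws are within $ke^{-L/2}\le0.05$ in total variation.

As in Appendix C.3, the following hold with probability at least $0.97$.

- The vector built from $\mu_0$ is within $13\alpha N$ of $(\lambda,\dots,\lambda)$ in $\ell_1$. Its normalization is then within $\eta$ of $r$, and its sum exceeds $N/5$.
- The vector built from $\mu_1$ has at least $k/10$ entries equal to each of $\lambda\pm h$, and its sum is at most $200N$. Its normalization is then at least $h/(2000\lambda)$ from $r$, and its sum is at least $N/5$.

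The concluding argument of Appendix C.3 gives $\varepsilon^*\ge h/(2000\lambda)-\eta$. Together with $\varepsilon^*\ge\eta$, this gives $\varepsilon^*\gtrsim\eta+h/\lambda$. Now apply (6), and note that $\sqrt{\eta\rho(nL)}\le\eta$ whenever $\rho(nL)\le\eta$. ∎

### D.2 Proof of Corollary 2

Constants in this proof may depend on $c_0$. Put $G=\log(e+\min\{m\varepsilon^2,k\})$.

For necessity, Theorem 4 gives $n\gtrsim k/(\varepsilon^2\log k)$. If $m\le n$, Theorem 1 also gives $n\gtrsim k/(\varepsilon^2\log(e+m\varepsilon^2))$. If $m>n$, then $m\varepsilon^2\gtrsim k/\log k$, so $G\gtrsim\log k$. In both cases $n\gtrsim k/(\varepsilon^2G)$.

For sufficiency, keep $m'=\min\{m,\lceil\sqrt k/\eta^2\rceil\}$ real observations. Then $\bar\eta\le2\eta$ and $\Lambda\gtrsim G$. If $n\ge Ck/(\varepsilon^2G)$ with $C$ large, then $m'\le n$ and $\rho(n\Lambda)\le\varepsilon$. Hence $R\le(2c_0+\sqrt{2c_0})\varepsilon$, and Theorem 1 gives $\varepsilon^*<\varepsilon$ for small $c_0$. ∎

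## Appendix E: Tolerant Closeness Testing and Sample Sizes

### E.1 Critical Separation in Theorem 5

For the lower bound, suppose a closeness test works at $(\eta,\varepsilon)$. Necessarily $\varepsilon>\eta$. Applying it to the pair $(r,p)$ solves robust LFHT with $m=n$ at separation $\varepsilon+\eta$. So $\varepsilon\ge\varepsilon^*/2$, and Theorem 3 applies.

For the upper bound, set $m=n$ and $r=p$, using independent draws from $p$ for the two roles. This costs a constant factor in samples. Draw the pilot batches and proceed as follows.

1. If $\|\tilde p-\tilde q\|_1>2\eta+2b$, declare "far".
2. Otherwise, if $\eta\ge b$, declare "close".
3. Otherwise, run Steps 3–6 of Algorithm 1. Declare "far" exactly when $T_{j^*}>\eta+\theta_{j^*}$, where $j^*=\lceil\Lambda/4\rceil$.

Work on $E$, and suppose that either $t\le\eta$ or $t\ge C_1R\ge4\eta$. The first rule applies only if $t>\eta$, so it is correct. If it does not apply, then $t\le\eta+2b$. Under the second rule this gives $t\le3\eta$, which excludes the far case.

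Under the third rule, $\|\Delta\|_1=t\le3b$, so Lemma 4 applies. In the close case $\mathbb ET_{j^*}\le t\le\eta$. In the far case (3) gives $\mathbb ET_{j^*}>\eta+2\theta_{j^*}$. Lemma 4(ii) completes the proof. ∎

### E.2 Conversion to Sample Sizes

Let $\varepsilon\le c$ and $\eta\le c\varepsilon$. The condition $R\lesssim\varepsilon$ is equivalent, up to constants, to
$$m\gtrsim\varepsilon^{-2}\qquad\text{and}\qquad n\gtrsim\frac k\Lambda\Big(\frac{\bar\eta}{\varepsilon^2}+\frac{\bar\eta^2}{\varepsilon^4}\Big).$$
Since $1\le\Lambda\lesssim\bar\eta\sqrt m$, we have $\bar\eta^d/\Lambda\asymp m^{-d/2}+\eta^d/\Lambda$ for $d=1,2$. This gives (2).

Now set $m=n$. The first two terms of (2) give $n\gtrsim k^{2/3}/\varepsilon^{4/3}$ and $n\gtrsim\sqrt k/\varepsilon^2$. With $u=n\eta^2$, the last term gives
$$u\log(e+u)\gtrsim\frac{k\eta^3}{\varepsilon^2}\qquad\text{and}\qquad u\log(e+u)\gtrsim\frac{k\eta^4}{\varepsilon^4}.$$
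For $B\ge0$, the inequality $u\log(e+u)\gtrsim B$ is equivalent, up to constants, to $u\gtrsim B/\log(e+B)$. This yields the sample complexity in Theorem 5. ∎
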